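# Learning Sparse Tensor State Space Networks at the Statistical Threshold in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor state space model of Lan, Guo and Zhang describes a dynamic multilayer network through fixed node factors, an autoregressive core tensor and a static bias for every dyad. We determine how many edges are needed to learn its dynamic part when all parameters are unknown. We assume fixed numbers of factors and layers, nonnegative node factors with norms bounded above and away from zero, a stable stationary core with full-rank Gaussian innovations, and a non-degenerate edge-weighted design. The bias is otherwise arbitrary. With $n$ nodes, $T$ snapshots and $N$ expected edges in total, a polynomial-time estimator recovers the covariances of the log-odds, across all layers and lags, with edge-weighted squared error
$$O_P\Big(\frac nN+\frac{nT}{N^2}+\frac1T+\rho^2\Big).$$
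Here $\rho$ is small when edges are rare and no dyad dominates. When node activities are balanced, a matching lower bound holds for the first three terms. If also $\rho\to0$, consistency is possible exactly when $T\to\infty$ and $N\gg n+\sqrt{nT}$. The barrier at $N\approx n\sqrt T$ conjectured for efficient algorithms in multilayer block models is therefore absent from this model.

**Index Terms:** Dynamic multilayer network, state space model, minimax rate, statistical–computational gap.

## 1 Introduction

Records of messages, transactions and political events are often very sparse. A node may take part in only a few events over the whole record, and most observed dyads appear once. Dyads also differ greatly in their baseline activity. One would still like to know which nodes behave alike, and how activity in one layer affects another.

Lan, Guo and Zhang [1] proposed a tensor state space model for dynamic multilayer networks (TSSDMN) to answer these questions. A free bias tensor absorbs the baseline activity, and a Gaussian tensor autoregression drives the interactions between fixed node factors. Their error bounds concern the latent trajectory, with the factors, bias and transition treated as given. They do not address how much data is needed to learn the factors and the transition.

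There are two reasons to expect this to be difficult. First, with $K$ layers the bias has $n^2K$ entries, which may far exceed the number of edges. It acts as an unknown sampling pattern with no connectivity or expansion property. Second, the core has mean zero, so summing the snapshots leaves only a signal that the bias can absorb. In multilayer block models whose layers cancel in the sum, efficient methods need about $n\sqrt T$ edges [2], and there is evidence that this cannot be improved [3].

We show that neither difficulty affects the threshold when the innovations have full rank. Under Assumptions 1–3 below, Theorem 1 gives a polynomial-time estimator of the factors and the transition, with no logarithmic loss in its error bound. Theorem 2 determines the minimax risk for each admissible pattern of marginal edge probabilities, up to the sparsity term $\rho^2$.

The argument rests on one observation. In suitable coordinates, the loading of a dyad is the sum of a function of its source and a function of its target. Full-rank innovations make these same coordinates visible in the correlations between simultaneous edges. A search over functions of single nodes therefore finds them, and this search is a matrix problem.

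Section 2 reviews earlier work. Section 3 states the model and the theorems, Section 4 constructs the estimator, and Section 5 concludes. The proofs are in the appendices.

## 2 Related Work

### 2.1 Dynamic Network Modeling

He et al. [4] estimate static latent positions in longitudinal networks with time-varying node effects. Their parameters are bounded, so the snapshots are dense. Wang, Xu and Yu [5] study autoregressive multilayer block models, where the edges themselves follow Markov chains.

The identity between pair correlations and exponentiated latent covariances is classical for log-Gaussian Cox processes [6]. Related moment conversions underlie spectral methods for dynamical systems with Poisson or Bernoulli outputs [7], [8]. We start from this identity, but in our regime individual pair moments cannot be estimated.

### 2.2 Multilayer Network Modeling

Liu, Xu and Zhang [9] develop inference for multilayer latent space models with bounded natural parameters. For sparse block models with $T$ layers of density $q$, the method of Lei and Lin [2] succeeds when $n\sqrt Tq$ exceeds a logarithmic factor. Lei, Zhang and Zhu [3] study a two-block model with $n^2q\to\infty$. Its statistical threshold is $nTq\asymp1$, whereas under the low-degree conjecture efficient algorithms need $n\sqrt Tq\gtrsim1$ up to logarithms.

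Yu and Xi [10] avoid the analogous barrier in tensor completion by summing out a mode against weights supplied as side information. Our first step also uses marginal sums, but must find its weights from the data under arbitrary sampling. Low-rank co-occurrence matrices can be learned from a number of pairs linear in their dimension [11], [12]. Our co-occurrence matrix has dimension $n^2K$, and we use a number of pairs linear in $n$. Max-norm methods allow general sampling, with squared error of order $(n/\text{sample size})^{1/2}$ [13]. We need the square of that rate.

We borrow several tools: Grothendieck's inequality for sparse noise [12], [14], [15], partition refinement [16], the algorithm of Alon and Naor [17], matching losses [18], and localized Rademacher averages [19].

## 3 Methodology

### 3.1 Model Definition

Let $\mathcal E=[n]\times[n]\times[K]$ be the set of dyads $e=(i,j,k)$, with $n\ge2$. Given the states $z_t\in\mathbb R^{m^2K}$, the edges $X_{t,e}\sim\mathrm{Bernoulli}(p_{t,e})$, $t\le T$, are independent, and
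$$\log\frac{p_{t,e}}{1-p_{t,e}}=b_e+x_e^\top z_t,\qquad x_e=\iota_k\otimes c_i\otimes c_j,$$
$$z_t=Az_{t-1}+\varepsilon_t,\qquad \varepsilon_t\overset{\rm iid}\sim\mathcal N(0,Q).$$
Here $c_i\in\mathbb R^m$ is row $i$ of the factor matrix $C_1$, and $\iota_k$ is the $k$th unit vector of $\mathbb R^K$. The biases $b_e\in[-\infty,\infty)$ are unknown, and $b_e=-\infty$ means that the dyad is absent. The state is stationary, with covariance $\Sigma$.

This includes the stationary TSSDMN. There $z_t$ is the vectorization of $\mathcal Z_t\times_3C_2$, the matrix $A$ is a Kronecker product, and $Q=\sigma^2C_2C_2^\top\otimes\mathbf I$.

We fix $m$, $K$ and a constant $L\ge2$. The constants $c,C$, and those hidden in $\lesssim$, depend only on these three numbers.

**Assumption 1 (Bounded factors).** Each $c_i$ is nonnegative and $L^{-1}\le|c_i|_1\le L$.

**Assumption 2 (Stability and full-rank innovations).** $Q\succeq L^{-1}\mathbf I$ and $\Sigma\preceq L\mathbf I$.

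Put $\lambda=(1-L^{-2})^{1/2}$. Then $A\Sigma A^\top=\Sigma-Q\preceq\lambda^2\Sigma$, so $\|A^h\|\le L\lambda^h$.

Define
$$\pi_e=\mathbb EX_{t,e},\qquad \nu=\sum_e\pi_e,\qquad N=T\nu,\qquad w_e=\pi_e/\nu,$$
$$\frac1M=\frac1N+\frac T{N^2},\qquad \rho^2=\sum_ew_e(\pi_e+w_e)^2 .$$
Thus $w_e$ is the share of edges carried by $e$. Up to constants, the effective sample size $M$ is the smaller of the number of edges and the number of pairs of simultaneous edges. We write $\|u\|_w^2=\sum_ew_e|u_e|^2$, and likewise for other weights.

### 3.2 Identifiability Property

A direction of the state can be learned only if the active dyads respond to it. This requirement is our only assumption involving the bias.

**Assumption 3 (Non-degenerate design).** $\sum_ew_ex_ex_e^\top\succeq L^{-1}\mathbf I$.

For pure communities, it says that each ordered pair of communities carries a fixed share of the edges in each layer.

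Replacing $(x_e,z_t)$ by $(Hx_e,H^{-\top}z_t)$ does not change the law of the data. We therefore measure error through the covariances of the log-odds,
$$R_h(e,f)=x_e^\top A^h\Sigma x_f,\qquad h\ge0 .$$
They determine the law of the whole dynamic part of the model.

**Definition 1 (Loss).** The loss of an estimate $\hat R$ is
$$\mathcal L=\sum_{h\ge0}\sum_{e,f}w_ew_f\big(\hat R_h(e,f)-R_h(e,f)\big)^2 .$$

### 3.3 Convergence Property

**Theorem 1 (Polynomial-time upper bound).** Let
$$r=\frac nN+\frac{nT}{N^2}+\frac1T+\rho^2 .$$
There is an estimator $(\hat C_1,\hat A,\hat\Sigma)$, using only the data and $m,K,L$, that runs in time $(nT)^C$. Under Assumptions 1–3, for each $\alpha>0$ there is $C_\alpha=C_\alpha(m,K,L)$ such that the following hold with probability at least $1-\alpha$.

1. The plug-in covariances satisfy $\mathcal L\le C_\alpha r$.
2. There is a block-diagonal matrix $H$, with one block per layer and $\|H\|+\|H^{-1}\|\le C$, such that
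$$\|x-H\hat x\|_w^2+\|H^{-\top}\hat AH^\top-A\|^2+\|H^{-\top}\hat\Sigma H^{-1}-\Sigma\|^2\le C_\alpha r .$$
3. If also $w_e\ge1/(Ln^2K)$ for every $e\in\mathcal E$, then $\min_{H'}n^{-1}\|C_1-\hat C_1H'\|_F^2\le C_\alpha r$.

*Proof.* See Appendix A.

The $(k,k')$ block of $A$ describes the effect of layer $k'$ on layer $k$. The change of basis in part 2 preserves which blocks vanish, as well as the eigenvalues of $A$.

For the lower bound, let $w(i)$ be the total weight of the dyads containing node $i$. Let $\Theta(\pi)$ be the set of parameters that satisfy Assumptions 1–3 and have marginal edge probabilities $\pi=(\pi_e)$.

**Theorem 2 (Minimax rate for a given activity pattern).** Suppose some member of $\Theta(\pi)$ has $\max_i|c_i|_1\le L/2$. Put
$$r_\pi=\sum_{i=1}^n\min\{w(i),1/M\}+\frac1T .$$
Then
$$\inf_{\hat R}\sup_{\Theta(\pi)}\mathbb P(\mathcal L\ge c\,r_\pi)\ge c .$$
This already holds over TSSDMNs with $C_2=\mathbf I$. Conversely, a polynomial-time estimator that is told which nodes have $w(i)\ge1/M$ achieves $\mathcal L\le C_\alpha(r_\pi+\rho^2)$ with probability at least $1-\alpha$.

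*Proof.* See Appendix B.

**Corollary 1 (Threshold).** Consider a sequence of patterns $\pi$ as in Theorem 2, with $\rho\to0$ and $\max_iw(i)=O(1/n)$. A uniformly consistent estimator exists if and only if
$$T\to\infty\quad\text{and}\quad \frac N{n+\sqrt{nT}}\to\infty .$$
In that case the estimator of Theorem 1 is consistent. It is minimax rate-optimal if $\rho^2=O(n/M+1/T)$.

*Proof.* The balance condition makes $\sum_i\min\{w(i),1/M\}$ of order $\min\{1,n/M\}$. Apply Theorems 1 and 2. ∎

**Remark 1 (Comparison with block models).** Suppose $\pi_e\asymp q$ for all $e$, with $n^2q\ge1$. Then
$$r\lesssim\frac1{nTq}+\frac1T+q^2 .$$
As $T\to\infty$ and $q\to0$, consistency needs only $nTq\to\infty$. This covers the range $1/(nT)\ll q\ll1/(n\sqrt T)$, which is conjecturally hard, up to logarithms, for the model of [3]. There is no conflict: the connectivity matrices in [3] vary along a single direction, and Assumption 2 excludes this.

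## 4 Model Estimation

The estimator uses constants $\epsilon,J_0,B_1,\delta_0,B_2,J_1$. They depend only on $m,K,L$ and are fixed, in this order, in Appendix A.

Take $J_1+2$ time windows of length $2T_0$, separated by gaps of length $T_0=\lfloor T/(3J_1+6)\rfloor$. In each window, with time counted from its start, form
$$P_h(e,f)=\frac{\mathbb 1\{e\ne f\}}{T_0\nu^2}\sum_{t=1}^{T_0}X_{t+h,e}X_{t,f},\qquad h\in\{0,1,T_0\}.$$
Write $P_\infty$ for $P_{T_0}$, and put $\hat w=P_\infty\mathbf 1$. The entry $P_h(e,f)$ estimates $w_ew_f\kappa_h(e,f)$, where
$$\kappa_0=\exp R_0,\qquad\kappa_1=\exp R_1,\qquad\kappa_\infty=1$$
entrywise. Every step below is invariant under a common rescaling of the $P_h$, so $\nu$ need not be known.

### 4.1 Refinement Step

A *rectangle* is a set $I_1\times I_2\times\{k\}\subset\mathcal E$. A partition of the nodes divides $\mathcal E$ into rectangles, called cells. Let $\hat\Pi$ denote $\hat w$-averaging within cells, with value zero on cells of zero weight. For $a\in\mathbb R^{2n}$, set
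$$\ell_a(i,j,k)=a_i+a_{n+j},\qquad \hat u_a=\ell_a-\hat\Pi\ell_a .$$

Using the first window, start from the trivial partition and repeat the following $J_0$ times.

1. Find $a,a'\in\{\pm1\}^{2n}$ for which the bilinear form $\hat u_a^\top P_0\hat u_{a'}$ is at least $c_0$ times its maximum over sign vectors. Alon and Naor [17] give a polynomial-time algorithm for this, with an absolute constant $c_0>0$.
2. Split every class of nodes according to $(a_i,a_{n+i})$.

Now list all functions $\phi:\mathcal E\to\mathbb R^{m^2K}$ that are constant on the final cells and take values in a fixed $\epsilon/2$-net of the ball of radius $L^3$. The list has bounded size, and one of its members will be close to $e\mapsto\Sigma x_e$.

### 4.2 Factor Step

From the second window, compute $\hat w$ and $Y=P_0\phi$. Then $Y_e$ estimates $w_eG(x_e)$, where
$$G(x)=\sum_fw_f\,\phi_f\exp(x^\top\Sigma x_f).\tag{1}$$
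The map $G$ is unknown. We first describe a routine $\mathrm{Fit}(g)$ that is given an approximation $g$ to it.

Write $c_i=e^{s_i}\mu_i$, with $\mu_i$ in the probability simplex. Let $\mathbb B\subset\mathbb R^{m^2K}$ be the ball of radius $L^2+1$. We call $(i,k)$ the *row* and $(j,k)$ the *column* of the dyad $(i,j,k)$. The unit ball of the *max-norm* $\|\cdot\|_{\max}$ consists of the arrays $S_{ijk}=\langle U_{ik},V_{jk}\rangle$, where $U_{ik},V_{jk}$ are Euclidean vectors of length at most one. For $\zeta\in\mathbb R^{\mathcal E}$, define
$$\mathcal M(\zeta)=\max_{|U_{ik}|,|V_{jk}|\le1}\ \sum_{e=(i,j,k)}\big(\zeta_e\langle U_{ik},V_{jk}\rangle-\hat w_e|U_{ik}|^2\big).$$
This is an even convex function, and it is the value of a semidefinite program. Products of arrays are entrywise.

$\mathrm{Fit}(g)$ has three parts.

1. **Denoising.** For each coordinate $l$, let $\hat y^{(l)}$ minimize $\mathcal M(Y^{(l)}-\hat wy')$ over $\|y'\|_{\max}\le B_1$. Let $\tilde x_e$ minimize $|g(x)-\hat y_e|$ over an $n^{-2}$-net of $\mathbb B$.

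2. **Directions.** Average $\tilde x$ over row $(i,k)$ with weights $\hat w$, and sum out the layer and target indices. Take the positive part and normalize it to the simplex. This estimates $\mu_i$. Repeat the denoising and averaging with rows and columns exchanged. Among the $2K$ rows and columns of node $i$, keep the estimate $\hat\mu_i$ from one of largest weight.

3. **Scales.** Put $d_e=\iota_k\otimes\hat\mu_i\otimes\hat\mu_j$ and $\psi_e(\tau)=\langle d_e,g(e^\tau d_e)\rangle$. Let $\hat s$ minimize
$$\sum_e\Big(\hat w_e\int_0^{s'_i+s'_j}\psi_e(\tau)\,d\tau-(s'_i+s'_j)\langle d_e,Y_e\rangle\Big)\tag{2}$$
over $s'\in[-\log L,\log L]^n$. Return $\hat c_i=e^{\hat s_i}\hat\mu_i$.

The two continuous minimizations are solved to accuracy $n^{-4}\sum_e\hat w_e$. Problem (2) is convex when $g$ is close to $G$. For other $g$, we stop the solver after the same polynomial number of steps and accept any feasible point. Whenever a step of the estimator is undefined, it returns an arbitrary feasible value.

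### 4.3 Contraction Step

Consider entire maps of $\mathbb C^{m^2K}$ to itself that are real on real arguments. Let $\|g\|_{(a)}$ be the supremum of $|g|$ on the complex ball of radius $a(L^2+1)$.

If $\|g\|_{(4)}\le C$, the degree-$j$ Taylor term of $g$ has $\|\cdot\|_{(2)}$-norm at most $C2^{-j}$. Truncating and rounding therefore gives finite nets of polynomial maps in $\|\cdot\|_{(2)}$. Let $\mathcal G_0$ be such a $\delta_0$-net for all possible maps (1). Let $\mathcal G$ be such a $1/2$-net for $\{\|g\|_{(4)}\le B_2\}$.

Take an $n^{-2}$-net of the compact set of pairs $(A,\Sigma)$ allowed by Assumption 2. For each $(\hat A,\hat\Sigma)$ in this net, each $\phi$, and each $g\in\mathcal G_0$, run the following recursion from $\delta=\delta_0$.

1. Compute $\hat C_1=\mathrm{Fit}(g)$, and store the candidate $(\hat C_1,\hat A,\hat\Sigma)$.
2. Form
$$\hat G(x)=\sum_f\hat w_f\phi_f\exp(x^\top\hat\Sigma\hat x_f)\Big/\sum_f\hat w_f .$$
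3. If $\delta\ge n^{-2}$, recurse with $(\hat G+\delta g',\delta/2)$ in place of $(g,\delta)$, for every $g'\in\mathcal G$.

The branching is bounded and the depth is $O(\log n)$. Hence there are at most $n^{J_1}$ candidates, for a constant $J_1$.

### 4.4 Parameter Selection

Each candidate has plug-in kernels $\hat\kappa=(\hat\kappa_0,\hat\kappa_1)$. Score it by
$$\mathcal Q(\hat\kappa)=\sum_{h=0,1}\big(\langle P_\infty,\hat\kappa_h^2\rangle-2\langle P_h,\hat\kappa_h\rangle\big).$$
Divide the candidates into groups of size $n$, the last possibly smaller, and keep one with the lowest score in each group. Repeat this $J_1$ times, with a fresh window each time. The survivor is the estimator. The total running time is $(nT)^C$.

## 5 Conclusion

Under Assumptions 1–3, the dynamic part of a sparse TSSDMN with balanced node activities can be learned in polynomial time as soon as it can be learned at all. The static bias does not change the threshold, even when it has far more entries than there are edges.

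The estimator is a theoretical construction. Its exponent depends on $m,K,L$, and we have not implemented it. It does not estimate the bias or the individual states. The term $\rho^2$ comes from approximating the logistic link by an exponential and from omitting pairs with $e=f$, and we do not claim that it is necessary.

## Appendix A: Proof of Theorem 1

### A.1 Preliminaries

Every candidate satisfies Assumptions 1 and 2. The errors in Theorem 1 are therefore bounded, on taking $H=\mathbf I$ and $H'=0$. We may thus assume that $r$ is below a small constant depending on $\alpha$. Note that
$$\sqrt r\ge\rho\ge\Big(\sum_ew_e^3\Big)^{1/2}\ge\sum_ew_e^2\ge\frac1{n^2K}.\tag{3}$$
Dyads with $w_e=0$ never carry an edge, and we ignore them.

The canonical correlations between $z_t$ and $z_{t+T_0}$ are at most $\lambda^{T_0}$. By Pinsker's inequality and the Markov property, the joint law of the windows is within $O(\lambda^{T_0})$ of the product law in total variation. We therefore treat the windows as independent.

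**The link.** Let $\Phi_e(z)=\exp(x_e^\top z-x_e^\top\Sigma x_e/2)$ and $\Omega_t=\exp(C(1+|z_t|))$. All moments of $\Omega_t$ are bounded. For $C$ large enough,
$$p_{t,e}\le\pi_e\Omega_t,\qquad|p_{t,e}/\pi_e-\Phi_e(z_t)|\le\pi_e\Omega_t .\tag{4}$$
To see this, put $\theta=x_e^\top z_t$ and $\beta=e^{b_e}/(1+e^{b_e})$. The ratio $p_{t,e}/\beta=e^\theta/(1+\beta(e^\theta-1))$ lies between $1$ and $e^\theta$, so $\pi_e\asymp\beta$. It differs from $e^\theta$ by at most $\beta e^{2|\theta|}$, so $\pi_e/\beta=\mathbb Ee^\theta+O(\beta)$. Dividing gives (4).

Write $\xi_{t,e}=X_{t,e}-p_{t,e}$, $N_t=\sum_eX_{t,e}$ and $\Lambda_t=\sum_ep_{t,e}\le\nu\Omega_t$. Given the states, the $j$th factorial moment of $N_t$ is at most $\Lambda_t^j$.

**The max-norm.** We use three facts.

- (M1) $|S_e|\le\|S\|_{\max}$ and $\|SS'\|_{\max}\le\|S\|_{\max}\|S'\|_{\max}$. The second follows by taking tensor products of the vectors.
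- (M2) By Grothendieck's inequality [17], the unit ball lies in twice the convex hull of the sign arrays $(a_{ik}a'_{jk})$. There are at most $4^{nK}$ of these.
- (M3) If $\psi$ is smooth on $\mathbb B$, with derivatives of each order bounded by constants, then $\|(\psi(x_e))_e\|_{\max}\lesssim1$.

For (M3), multiply $(c,c')\mapsto\psi(\iota_k\otimes c\otimes c')$ by a smooth cutoff equal to one on the set allowed by Assumption 1. Its Fourier coefficients are absolutely summable, and each Fourier term is a function of $c$ times a function of $c'$.

We also use the symmetrization and contraction inequalities for Rademacher signs $\sigma$ [20], and the finite-class bound
$$\mathbb E\max_{v\in F}|\langle\sigma,v\rangle|\le\sqrt{2\log(2|F|)}\,\max_{v\in F}|v| .$$

### A.2 Concentration of the Pair Counts

For kernels, put $\|u\|_\circ^2=\sum_{e\ne f}w_ew_fu(e,f)^2$. Let $\bar P_h=\mathbb E[P_h\mid z]$, where $z$ denotes the whole state path.

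**Lemma 1.** Let $h\in\{0,1,\infty\}$.

1. For $e\ne f$, we have $\bar P_h(e,f)=w_ew_f(\kappa_h+\eta_h)(e,f)$, where $\mathbb E\|\eta_h\|_\circ^2\lesssim1/T+\rho^2$.
2. For every fixed kernel $u$, we have $\mathbb E\langle P_h-\bar P_h,u\rangle^2\lesssim\|u\|_\circ^2/M$.

*Proof.* By (4), $p_{t+h,e}p_{t,f}/(\pi_e\pi_f)$ differs from $\Phi_e(z_{t+h})\Phi_f(z_t)$ by $O(\pi_e+\pi_f)$ in $L^2$. The latter product is log-normal with mean $\exp R_h(e,f)$. Its values at times $t$ and $t'$ have covariance
$$O\big(\lambda^{|t-t'|}+\lambda^{|t-t'+h|}+\lambda^{|t-t'-h|}\big),$$
so its time average has variance $O(1/T)$. Since $\exp R_{T_0}=1+O(\lambda^{T_0})$, part 1 follows.

For part 2, expand $XX'-pp'=\xi p'+p\xi'+\xi\xi'$. By Cauchy–Schwarz, the first term contributes a conditional variance of at most
$$(T_0\nu^2)^{-2}\sum_t\Lambda_t\sum_{e\ne f}p_{t+h,e}p_{t,f}u(e,f)^2 .$$
By (4), its expectation is $O(\|u\|_\circ^2/N)$. The second term is handled in the same way. The products $\xi\xi'$ are conditionally orthogonal for distinct unordered pairs of entries, and each pair occurs at most twice. They contribute $O(\|u\|_\circ^2/(T\nu^2))$. ∎

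**Lemma 2.** With $u,v$ ranging over indicators of rectangles,
$$\mathbb E\max_{u,v}\Big|u^\top P_0v-\sum_{e,f}w_ew_f\kappa_0(e,f)u_ev_f\Big|\lesssim r^{1/4}.$$

*Proof.* By Lemma 1 and (3), it suffices to bound $Z=\max_{u,v}|u^\top(P_0-\bar P_0)v|$.

The variables $S_t=\sum_{e\ne f}u_ev_fX_{t,e}X_{t,f}$ are independent given $z$. They are bounded by $N_t(N_t-1)$, which has second moment $O(\nu^2+\nu^4)$. There are $e^{O(n)}$ pairs $(u,v)$. Symmetrization and the finite-class bound give
$$\mathbb EZ\lesssim\sqrt{n(1+\nu^{-2})/T}.\tag{5}$$
For $\nu\le1$ this is $O(\sqrt{n/M})$, which suffices.

For $\nu>1$ we also use
$$|S_t-\mathbb E[S_t\mid z]|\le\Lambda_t\big(|u^\top\xi_t|+|v^\top\xi_t|\big)+(1+|N_t-\Lambda_t|)(N_t+\Lambda_t).$$
The last term has expectation $O(\nu^{3/2})$. Writing each absolute value as a maximum over a sign gives a class of size $e^{O(n+T)}$, so
$$\mathbb E\max_u\sum_t\Lambda_t|u^\top\xi_t|\lesssim\sqrt{(n+T)T\nu^3}.$$
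Hence $\mathbb EZ\lesssim\sqrt{n/N}+\nu^{-1/2}$. Combine this with (5) and the inequality $\min\{\sqrt{n/T},\nu^{-1/2}\}\le(n/N)^{1/4}$. ∎

Let $\mathcal A$ be the space of additive arrays $\ell_{ijk}=a_{ik}+a'_{jk}$. Its dimension is at most $2nK$. Let $\mathcal A_1$ be the subset with all $|a_{ik}|,|a'_{jk}|\le1$. Members of $\mathcal A_1$ have max-norm at most $2$. Define the seminorm
$$\|\zeta\|_*=\sup_{\ell\in\mathcal A_1,\ \|S\|_{\max}\le1}\frac{|\langle\zeta,\ell S\rangle|}{\|\ell\|_w+\sqrt r}.$$

**Lemma 3.** Let $\phi$ be a fixed real array with $|\phi_f|\lesssim1$, let $h\in\{0,\infty\}$, and put $y_e=\sum_fw_f\kappa_h(e,f)\phi_f$. Then $\mathbb E\|P_h\phi-wy\|_*\lesssim\sqrt r$.

*Proof.* In $(P_h\phi)_e$, split $X_{t+h,e}=p_{t+h,e}+\xi_{t+h,e}$.

*The part containing $p$.* After subtracting $w_ey_e$ and dividing by $w_e$, this part equals
$$\sum_{f\ne e}w_f\eta_h(e,f)\phi_f-w_e\kappa_h(e,e)\phi_e+\frac1{T_0\nu}\sum_t\frac{p_{t+h,e}}{\pi_e}\sum_{f\ne e}\xi_{t,f}\phi_f .$$
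The three terms have expected squared $w$-norms $O(1/T+\rho^2)$, $O(\rho^2)$ and $O(1/N)$. Since $\|wu\|_*\le\|u\|_w$, this part is of the required size.

*Decoupling the part containing $\xi$.* Let $\mathcal I$ be a uniformly random subset of $\mathcal E$. Then $\mathbb 1\{e\ne f\}=4\,\mathbb P(e\in\mathcal I,f\notin\mathcal I)$. Put
$$W_t=(T_0\nu^2)^{-1}\sum_{f\notin\mathcal I}X_{t,f}\phi_f ,$$
and let $\mathcal H$ be generated by $z$, $\mathcal I$ and the edges on dyads outside $\mathcal I$. By Jensen's inequality and symmetrization given $\mathcal H$, it suffices to bound $\mathbb E\|\zeta\|_*$ for
$$\zeta_e=\mathbb 1\{e\in\mathcal I\}\sum_t\sigma_{t,e}X_{t+h,e}W_t .$$
The moment bounds on $N_t$ give
$$\nu\sum_t\mathbb E[\Omega_{t+h}W_t^2]\lesssim\frac{1+\nu}{T\nu^2}=\frac1M,\qquad \nu\sum_t\mathbb E[\Omega_{t+h}W_t^4]\lesssim\frac{1+\nu^3}{T^3\nu^6}\le\frac1{M^3}.\tag{6}$$

*Self-normalization.* Put $\omega_e=\mathbb 1\{e\in\mathcal I\}M\sum_tX_{t+h,e}W_t^2$. For a sign array $S$ as in (M2), let $\chi_S$ be the length of the projection of $\sigma$ onto
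$$\{(X_{t+h,e}W_t\ell_eS_e)_{t\le T_0,\,e\in\mathcal I}:\ell\in\mathcal A\}.$$
This subspace has dimension at most $2nK$, so Gaussian linearization gives $\mathbb E_\sigma\exp(\chi_S^2/4)\le2^{nK}$. Hence $\mathbb E_\sigma\max_S\chi_S^2\lesssim n$.

Moreover, $|\langle\zeta,\ell S\rangle|\le\chi_SM^{-1/2}\|\ell\|_\omega$. Since $n/M\le r$, by (M2) and Cauchy–Schwarz it remains to prove
$$\mathbb E\sup_{\ell\in\mathcal A_1}\frac{\|\ell\|_\omega^2}{\|\ell\|_w^2+r}\lesssim1.\tag{7}$$

*Comparing the weights.* Let $\bar\omega=\mathbb E[\omega\mid\mathcal H]$. By (4),
$$\bar\omega_e\le w_e\cdot M\nu\sum_t\Omega_{t+h}W_t^2 .$$
The second factor does not depend on $e$, and its mean is bounded by (6). So (7) holds for $\bar\omega$.

The set $\mathcal A_1$ is closed under multiplication by numbers in $[0,1]$. The contribution of $\omega-\bar\omega$ to (7) is therefore at most $r^{-1}\mathbb E\sup|\langle\omega-\bar\omega,\ell^2\rangle|$, where the supremum is over $\ell\in\mathcal A_1$ with $\|\ell\|_w\le\sqrt r$.

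Symmetrize, and use contraction to replace $\ell^2$ by $\ell$. Then expand $\ell$ in a $w$-orthonormal basis $(v_b)$ of $\mathcal A$. Cauchy–Schwarz bounds the contribution by a constant times
$$r^{-1/2}\Big(\sum_{b,e}v_b(e)^2M^2\sum_t\mathbb E\big[\mathbb 1\{e\in\mathcal I\}X_{t+h,e}W_t^4\big]\Big)^{1/2}\lesssim r^{-1/2}\sqrt{n/M}\le1,$$
where we used (4) and (6). ∎

### A.3 The Refinement Step

**Lemma 4.** For each constant $\epsilon>0$ there is a constant $J_0$ such that, with probability $1-O(r^{1/4})$, some listed $\phi$ satisfies $\|\phi-\Sigma x\|_w\le\epsilon$.

*Proof.* Define $\Psi:L^2(w)\to L^2(\mathcal N(0,\Sigma))$ by $\Psi u=\sum_ew_eu_e\Phi_e$. Then
$$\langle\Psi u,\Psi v\rangle=\sum_{e,f}w_ew_f\kappa_0(e,f)u_ev_f,\qquad\|\Psi\|_{\rm HS}^2=\sum_ew_e\kappa_0(e,e)\lesssim1 .$$
Let $\Delta$ be the sum of the maximum in Lemma 2 and the maximum of $|\langle\hat w-w,u\rangle|$ over rectangle indicators. Lemmas 2 and 3 give $\mathbb E\Delta\lesssim r^{1/4}$.

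*Some round leaves little to be found.* In a given round, let $\Pi$ denote $w$-averaging within cells. Put
$$u_a=\ell_a-\Pi\ell_a,\qquad\gamma=\max_{a\in[-1,1]^{2n}}\|\Psi u_a\| .$$
By convexity, the maximum is attained at a sign vector.

On a cell $F$, the array $\hat u_a\mathbb 1_F$ lies in a bounded multiple of the absolutely convex hull of the rectangle indicators. Since its $\hat w$-sum is zero,
$$w(F)\,|\hat\Pi\ell_a-\Pi\ell_a|=|\langle\hat w-w,\hat u_a\mathbb 1_F\rangle|\lesssim\Delta\quad\text{on }F.$$
There are at most $K16^{J_0}$ cells. Thus, uniformly in $a$ and $a'$,
$$|\hat u_a^\top P_0\hat u_{a'}-\langle\Psi u_a,\Psi u_{a'}\rangle|\le C_{J_0}\Delta .$$
The selected $a$ therefore satisfies $c_0\gamma^2\le\gamma\|\Psi u_a\|+2C_{J_0}\Delta$.

Each selected $u_a$ is orthogonal to the functions constant on the current cells, and is itself constant on the next cells. So the selected arrays are mutually orthogonal in $L^2(w)$. Their norms are at most $2$, whence $\sum_{\rm rounds}\|\Psi u_a\|^2\le4\|\Psi\|_{\rm HS}^2$. In some round, therefore,
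$$\gamma^2\lesssim1/J_0+C_{J_0}\Delta.\tag{8}$$

*In that round the loadings are nearly constant on cells.* Let $\ell$ be any of the $2m+1$ arrays
$$e\mapsto\mu_{il},\qquad e\mapsto\mu_{jl},\qquad e\mapsto s_i+s_j .\tag{9}$$
It has two properties. First, it is a bounded multiple of some $\ell_a$ with $a\in[-1,1]^{2n}$, so $\|\Psi(\ell-\Pi\ell)\|\lesssim\gamma$. Second, it is a fixed continuous function of $x_e$ on the compact set of possible loadings. Indeed, $\mu_i$ and $\mu_j$ are normalized marginals of $x_e$, and $s_i+s_j=\log|x_e|_1$.

For any $\epsilon'>0$ there is thus a fixed polynomial $f$ with $|\ell_e-f(x_e)|\le\epsilon'$ for all $e$.

For $z\sim\mathcal N(0,\Sigma)$ and any polynomial $f^*$, we have $\mathbb E[f^*(z)\Phi_e(z)]=\mathbb Ef^*(z+\Sigma x_e)$. The map $f^*\mapsto\mathbb Ef^*(z+\Sigma\,\cdot)$ is triangular with respect to degree. On polynomials of bounded degree it has a uniformly bounded inverse, because $L^{-1}\mathbf I\preceq\Sigma\preceq L\mathbf I$. So $f(x_e)=\langle f^*,\Phi_e\rangle$ for some $f^*$ with $\|f^*\|\le C_{\epsilon'}$. It follows that
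$$\|\ell-\Pi\ell\|_w^2=\langle\ell,\ell-\Pi\ell\rangle_w\le\epsilon'\|\ell-\Pi\ell\|_w+\langle f^*,\Psi(\ell-\Pi\ell)\rangle\lesssim\epsilon'+C_{\epsilon'}\gamma .$$

In each layer, $x_e$ is a Lipschitz function of the coordinates (9), which range over a convex set. Replace these coordinates by their cell averages. This gives $\bar x$, constant on cells, with $|\Sigma\bar x_e|\le L^3$ and $\|x-\bar x\|_w^2\lesssim\epsilon'+C_{\epsilon'}\gamma$. It remains constant on the cells of later rounds.

Choose $\epsilon'$ small and then $J_0$ large. By (8), $\|\Sigma x-\Sigma\bar x\|_w\le\epsilon/2$ whenever $\Delta$ is below a positive constant. Round $\Sigma\bar x$ to the net and apply Markov's inequality to $\Delta$. ∎

Fix such a $\phi$. It is independent of the later windows. For $x\in\mathbb B$ and a unit vector $v$, Assumptions 2 and 3 give
$$v^\top\nabla G(x)v=\sum_fw_f(v^\top\phi_f)(v^\top\Sigma x_f)e^{x^\top\Sigma x_f}\ge2c-C\epsilon .$$
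We choose $\epsilon$ so that
$$v^\top\nabla G(x)v\ge c\quad\text{on }\mathbb B.\tag{10}$$
In particular, $|G(x)-G(x')|\ge c|x-x'|$ on $\mathbb B$, and $(\nabla G)^{-1}$ satisfies the hypothesis of (M3).

### A.4 The Factor and Contraction Steps

Put $y_e=G(x_e)$, and let $B_1$ be the bound that (M3) gives for each $\|y^{(l)}\|_{\max}$. By Lemma 3 and (3), we can choose $\delta_*=C_\alpha\sqrt r\ge\max\{\sqrt r,n^{-2}\}$ so that, with probability at least $1-\alpha/4$,
$$\|\hat w-w\|_*\le\delta_*,\qquad\max_l\|Y^{(l)}-wy^{(l)}\|_*\le\delta_* .\tag{11}$$
The rest of this subsection is deterministic on (11). Its constants depend on neither $\alpha$ nor the number of windows.

Taking $\ell=S=1$ gives $\sum_e\hat w_e=1+O(\delta_*)$. Taking $S=\ell/2$ gives, for every $\ell\in\mathcal A_1$,
$$\|\ell\|_w+\delta_*\asymp\|\ell\|_{\hat w}+\delta_* .\tag{12}$$
Write $Y-\hat wy=(Y-wy)-(\hat w-w)y$. By (M1), (11) and (12),
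$$|\langle Y^{(l)}-\hat wy^{(l)},\ell S\rangle|\lesssim\delta_*(\|\ell\|_{\hat w}+\delta_*)\|S\|_{\max}.\tag{13}$$

**Lemma 5.** There is a constant $\delta_0>0$ with the following property. If $\delta_*\le\delta\le\delta_0$ and $\|g-G\|_{(2)}\le\delta$, then the output of $\mathrm{Fit}(g)$ satisfies $\|\hat x-x\|_{\hat w}+\|\hat x-x\|_w\lesssim\delta$.

*Proof.* *Denoising.* Apply (13) with $\ell_{ijk}=|U_{ik}|$. This gives
$$\mathcal M(Y^{(l)}-\hat wy^{(l)})\le\sup_{t\ge0}\big(C\delta_*(t+\delta_*)-t^2\big)\lesssim\delta_*^2 .$$
The same bound holds for the approximate minimizer $\hat y^{(l)}$. Put $D=\hat y-y$. Since $\mathcal M$ is even and convex, $\mathcal M(\hat wD^{(l)}/2)\lesssim\delta_*^2$.

Let $\mathrm{Av}$ denote $\hat w$-averaging within rows. Take $S_{ijk}=\langle U_{ik},V_{jk}\rangle$ with vectors of length at most one, and put $a=\mathrm{Av}(D^{(l)}S)$. Then $|a_{ik}|\le2B_1$. Use the vectors $ta_{ik}U_{ik}$ and $V_{jk}$ in the definition of $\mathcal M$, with $t=1/(4+2B_1)$. This yields $(t/2-t^2)\|a\|_{\hat w}^2\lesssim\delta_*^2$. Hence, for every array $S$,
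$$\|\mathrm{Av}(D^{(l)}S)\|_{\hat w}\lesssim\delta_*\|S\|_{\max}.\tag{14}$$

Next we claim that
$$\tilde x_e-x_e=\nabla G(x_e)^{-1}D_e+O(|D_e|^2+\delta).\tag{15}$$
If $|D_e|$ exceeds a small constant, this follows from boundedness. Otherwise $x'=x_e+\nabla G(x_e)^{-1}D_e$ lies in $\mathbb B$, and $|G(x')-\hat y_e|\lesssim|D_e|^2$. The choice of $\tilde x_e$ then gives $|G(\tilde x_e)-G(x')|\lesssim|D_e|^2+\delta$, and (10) proves the claim.

Apply (14) to the linear term of (15), using (M3). Apply it to the quadratic term with $S=D^{(l)}$, which has max-norm at most $2B_1$. We obtain
$$\|\mathrm{Av}(\tilde x-x)\|_{\hat w}\lesssim\delta .$$

*Directions.* Summing out the layer and target indices of $\mathrm{Av}\,x$ in row $(i,k)$ gives $\mu_i$ times a number in $[L^{-2},L^2]$. So the estimate from this row has error $O(|\mathrm{Av}(\tilde x-x)|)$. Columns behave in the same way. The selected row or column carries at least a fraction $1/(2K)$ of the total weight of the node's rows and columns. Therefore
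$$\sum_e\hat w_e\big(|\hat\mu_i-\mu_i|^2+|\hat\mu_j-\mu_j|^2\big)\lesssim\delta^2.\tag{16}$$

*Scales.* Cauchy's estimate gives $\|\nabla g-\nabla G\|\lesssim\delta$ on $\mathbb B$. Also $|d_e|\ge1/m$. For small $\delta_0$, (10) then shows that $\psi_e'\gtrsim1$ on $[-2\log L,2\log L]$. In particular, (2) is convex.

Put $\ell_e=\hat s_i+\hat s_j-s_i-s_j$. Comparing the values of (2) at $\hat s$ and $s$ gives
$$c\|\ell\|_{\hat w}^2\le\sum_e\ell_e\langle d_e,Y_e-\hat w_ey_e\rangle+\sum_e\hat w_e\ell_e\big\langle d_e,G(x_e)-g(e^{s_i+s_j}d_e)\big\rangle+O(n^{-4}).$$
Each coordinate of $d$ has max-norm at most one, so (13) bounds the first sum by $C\delta(\|\ell\|_{\hat w}+\delta)$. By (16), the second sum is at most $C\delta\|\ell\|_{\hat w}$. Hence $\|\ell\|_{\hat w}\lesssim\delta$.

All the coordinates (9) are now estimated within $O(\delta)$ in the $\hat w$-norm. Their errors are bounded additive arrays, so (12) gives the same bound in the $w$-norm. Finally, $x_e$ is a Lipschitz function of these coordinates. ∎

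**Lemma 6.** For a suitable constant $B_2$, some stored candidate satisfies
$$\|\hat x-x\|_w+\|\hat A-A\|+\|\hat\Sigma-\Sigma\|\lesssim\delta_* .$$

*Proof.* Since $r$ is small, $\delta_*\le\delta_0$. Take the net point $(\hat A,\hat\Sigma)$ nearest to the truth. Suppose a call has $\|g-G\|_{(2)}\le\delta$ and $\delta\ge\delta_*$. One of the initial calls has this property.

Consider $\hat G(x)$ for complex $x$ with $|x|\le4(L^2+1)$. By Lemma 5, replacing $(\hat x,\hat\Sigma)$ by $(x,\Sigma)$ changes it by $O(\delta)$.

Replacing $\hat w$ by $w$ then changes it by $O(\delta_*)$. This follows from (11) with $\ell=1$. Indeed, $\phi$ is constant on a bounded number of rectangles. So by (M1) and (M3), the real and imaginary parts of $f\mapsto\phi_f\exp(x^\top\Sigma x_f)$ have bounded max-norm.

Thus $\|\hat G-G\|_{(4)}\le B_2\delta$ for a constant $B_2$. By the definition of $\mathcal G$, some $g'\in\mathcal G$ satisfies
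$$\|\hat G+\delta g'-G\|_{(2)}\le\delta/2 .$$
Follow this branch until $\delta\in[\delta_*,2\delta_*)$, and apply Lemma 5. ∎

### A.5 Selection and Completion of the Proof

Extend $\|\cdot\|_\circ^2$ to pairs of kernels by summing over $h=0,1$, and write $\kappa=(\kappa_0,\kappa_1)$. By Lemma 6, some candidate is within $O(\delta_*)$ of $\kappa$.

In a selection round, condition on the earlier windows. Let $\kappa''$ be a surviving candidate closest to $\kappa$. For every $\kappa'$ in its group, Lemma 1 gives
$$\Big|\mathcal Q(\kappa')-\mathcal Q(\kappa'')-\|\kappa'-\kappa\|_\circ^2+\|\kappa''-\kappa\|_\circ^2\Big|\le\Xi\,\|\kappa'-\kappa''\|_\circ ,$$
for a single random variable $\Xi$ with
$$\mathbb E\Xi^2\lesssim1/T+\rho^2+n/M=r .$$
Here part 1 of the lemma applies to all members at once, and part 2 is summed over the at most $n$ members.

The winner $\kappa'$ of this group therefore has $\|\kappa'-\kappa\|_\circ\le\|\kappa''-\kappa\|_\circ+\Xi$. There are $J_1$ rounds, and the kernels are bounded away from zero. So, outside a further event of probability $\alpha/4$, the final estimator satisfies
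$$\|\hat R_h-R_h\|_\circ\le\delta:=C_\alpha\sqrt r,\qquad h=0,1.\tag{17}$$

Put $\Gamma=\sum_fw_fx_fx_f^\top$ and $\Gamma'=\sum_fw_fx_f\hat x_f^\top$. Then
$$\sum_fw_fx_f\big(R_0-\hat R_0\big)(e,f)=\Gamma\Sigma x_e-\Gamma'\hat\Sigma\hat x_e .$$
By (17) and (3), the left side has $w$-norm $O(\delta)$. Hence the bounded matrix $H=(\Gamma\Sigma)^{-1}\Gamma'\hat\Sigma$ satisfies $\|x-H\hat x\|_w\lesssim\delta$.

Both $x_e$ and $\hat x_e$ are supported in the block of their own layer. Deleting the off-diagonal blocks of $H$ therefore preserves this bound. For a unit vector $v$, Assumption 3 gives $L^{-1/2}\le\|v^\top x\|_w\lesssim|H^\top v|+\delta$. So $\|H^{-1}\|\lesssim1$.

Let $\tilde A=H^{-\top}\hat AH^\top$, $\tilde\Sigma=H^{-\top}\hat\Sigma H^{-1}$ and $E_h=\tilde A^h\tilde\Sigma-A^h\Sigma$. We have $\hat R_h(e,f)=(H\hat x_e)^\top\tilde A^h\tilde\Sigma(H\hat x_f)$. For $h=0,1$, Assumption 3, (3) and (17) give
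$$(L^{-2}-C\rho)\|E_h\|_F^2\le\sum_{e\ne f}w_ew_f(x_e^\top E_hx_f)^2\lesssim\delta^2 .$$
Thus $\|\tilde\Sigma-\Sigma\|+\|\tilde A-A\|\lesssim\delta$, which proves part 2.

Both $\|A^h\|$ and $\|\tilde A^h\|$ are $O(\lambda^h)$. Telescoping gives $\|\tilde A^h-A^h\|\lesssim\delta h\lambda^{h-1}$. Summing over $h$ proves part 1.

Under the condition of part 3, some $j$ satisfies $\sum_i|x_{ij1}-H\hat x_{ij1}|^2\lesssim n\delta^2$. Sum out the layer and target indices, and divide by $|c_j|_1$. This turns $x_{ij1}$ into $c_i$, and turns $H\hat x_{ij1}$ into a linear function of $\hat c_i$ that does not depend on $i$. Part 3 follows. ∎

## Appendix B: Proof of Theorem 2

### B.1 The Upper Bound

We may assume that $r_\pi+\rho^2$ is small. Keep only the nodes with $w(i)\ge1/M$. There are at most $Mr_\pi$ of them, and the deleted dyads have total weight at most $r_\pi$.

In the remaining network, $M$ changes by at most a constant factor and $\rho$ grows by at most a constant factor. Assumption 3 holds there with $2L$ in place of $L$. Apply Theorem 1 to this network, and give the deleted nodes arbitrary admissible factors. Pairs involving a deleted dyad add $O(r_\pi)$ to the loss.

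### B.2 The Lower Bound

Let $c_i^0$ be the factors in the hypothesis, with loadings $x_e^0$. We always take $\Sigma=\mathbf I$. For any factors, we choose the unique biases that give the marginal probabilities $\pi$.

**The term $1/T$.** Keep the factors $c_i^0$. Compare $A=0$, $Q=\mathbf I$ with $A=\tau\mathbf I$, $Q=(1-\tau^2)\mathbf I$, where $\tau=c/\sqrt T$. The biases agree, and the laws of the state paths have Kullback–Leibler divergence $O(T\tau^2)$. By Assumption 3, the two kernels $R_1$ have squared weighted distance at least $\tau^2L^{-2}$. The two-point argument gives a loss of order at least $1/T$ with constant probability.

**The information about one node.** Now take $A=0$ and $Q=\mathbf I$, so that the snapshots are independent. Vary $s_i$ while holding $\pi$ and the other factors fixed. Let $\mathcal F$ be the Fisher information for $s_i$ in one snapshot, and put $\nu_i=\nu w(i)$. We claim that
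$$\mathcal F\lesssim\nu_i\min\{1,\nu\}.\tag{18}$$

Drop the time index, write $\theta_e=x_e^\top z$, and use dots for derivatives in $s_i$. Since $\dot\pi_e=0$,
$$\dot b_e=-\frac{\mathbb E[p_e(1-p_e)\dot\theta_e]}{\mathbb E[p_e(1-p_e)]}.$$
This is bounded, because $p_e(1-p_e)$ is within a factor $e^{|\theta_e|}$ of its value at $z=0$, and $|\dot\theta_e|\le2|\theta_e|$.

The score of the pair $(z,X)$ is
$$S=\sum_{e\ni i}\xi_e(\dot b_e+\dot\theta_e).$$
Identify $X$ with its set of edges. Then
$$\mathcal F=\sum_{F\subset\mathcal E}\frac{\mathbb E[S;X=F]^2}{\mathbb P(X=F)}\le\mathbb ES^2\lesssim\nu_i .$$
This proves (18) unless $\nu$ is below a small constant, which we now assume.

Let $N'$ be the number of edges in the snapshot, and $N'_i$ the number that contain $i$. Their conditional means are $\Lambda\le\nu\Omega$ and $\Lambda_i\le\nu_i\Omega$. By (4),
$$\mathbb P(X=\{e\})\ge\mathbb E[p_e(1-\Lambda)]\ge\pi_e/2 .$$
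Because $\mathbb E[SX_e]=\dot\pi_e=0$, we also have
$$\mathbb E[S;X=\{e\}]^2=\mathbb E[SX_e;N'\ge2]^2\le\pi_e\,\mathbb E[S^2X_e;N'\ge2].$$
Applying Cauchy–Schwarz to the remaining sets $F$, we obtain
$$\mathcal F\le\mathbb E[S^2;N'=0]+3\,\mathbb E[S^2N';N'\ge2].$$

Now $|S|\lesssim\Omega(N'_i+\Lambda_i)$. On $\{N'\ge2\}$ we have $(N_i')^2N'\le4N'_i(N'-1)^2$, and
$$\mathbb E[N'_i(N'-1)^2\mid z]\le\Lambda_i(\Lambda+\Lambda^2).$$
Thus $\mathcal F\lesssim\nu_i\nu+\nu_i^2\lesssim\nu_i\nu$, which proves (18).

**The hypercube.** We follow Assouad's method. For $\omega\in\{0,1\}^n$, set
$$c_i=e^{\tau_i\omega_i}c_i^0,\qquad\tau_i^2=c\min\{1,1/(Mw(i))\}.$$
For small $c$, all these parameters lie in $\Theta(\pi)$.

By (18), $T\mathcal F\lesssim Mw(i)$. The laws of the data at two vertices differing only in $\omega_i$ therefore have squared Hellinger distance $O(\tau_i^2Mw(i))$. For small $c$, their total variation distance is at most $1/2$.

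Flipping $\omega_i$ changes $R_0(e,f)$ by at least $\tau_i|\langle x_e^0,x_f^0\rangle|$ whenever $e$ contains $i$. Apply the two-point bound to each entry $(e,f)$, using the endpoint of $e$ with the larger $\tau_i$. Under the uniform prior on $\omega$, every estimator satisfies
$$\mathbb E\mathcal L\gtrsim\sum_ew_e\max_{i\in e}\tau_i^2\sum_fw_f\langle x_e^0,x_f^0\rangle^2\gtrsim\sum_iw(i)\tau_i^2=:D_\pi ,$$
where we used Assumptions 1 and 3.

Any two vertices are at squared distance $O(D_\pi)$ in the loss metric. Projecting an estimate onto the nearest vertex multiplies its loss by at most four. The projected loss has mean at least $cD_\pi$ and never exceeds $CD_\pi$. It is therefore at least $cD_\pi/2$ with constant probability.

Finally, $D_\pi\asymp\sum_i\min\{w(i),1/M\}$. Taking the stronger of the two lower bounds completes the proof. ∎
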